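# No Fixed k-Step Loss Has a Better Worst-Case Guarantee than the Bellman Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Bagnell (2015) proved that stable no-regret learning on the squared Bellman residual predicts discounted returns within a factor $2(1+\gamma)^2/(1-\gamma)^2$ of the best predictor. We determine how much can be gained by changing the loss. Consider linear predictors with at least $k+3$ features and weights in a ball. Allow any fixed, bounded, measurable loss that reads $k$ consecutive transitions and is continuous in the weights, and put $\beta=\gamma^k$. No such loss guarantees a factor below $(1+\beta)^2/(1-\beta)^2$ for all stable no-regret learners. If the loss is convex and identifies exact predictors, then no no-regret learner with vanishing movement guarantees a factor below $(1+\beta^2)^2/(1-\beta^2)^2$. The $k$-step Bellman residual attains both constants. The proofs rest on two predictors of the same rewards whose local statistics are identical and whose errors are almost as far apart as the Bellman equation permits. We also show that the guarantee Sun and Bagnell conjectured for the one-step squared temporal difference loss holds exactly when $\gamma<1/2$.

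## 1 INTRODUCTION

Schapire and Warmuth (1996) and Li (2008) bounded the long-term prediction error of *Temporal Difference* learning (TD) and of Baird's (1995) *Residual Gradient* (RG) on arbitrary sequences. Sun and Bagnell (2015) replaced the analysis of particular updates by a reduction: it suffices to have no regret on the *Bellman Error* (BE) and to be stable. The price is a factor of order $H^2$, where $H=1/(1-\gamma)$, whereas TD pays only order $H$. They asked for tighter bounds and conjectured a similar reduction for the squared TD loss. Their later paper treats mirror descent on that loss (Sun and Bagnell, 2016).

The reduction is useful because its loss is an ordinary function of a predictor and a data point, so any suitable online algorithm can be applied to it. Nothing requires this function to be BE. One could reweight it using the features, change the penalty, add a regularizer, or combine residuals from several steps. We show that no such change improves the worst case. Write $\beta=\gamma^k$ and

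$$\Gamma=\Big(\frac{1+\beta}{1-\beta}\Big)^2,\qquad \Gamma_{\rm cvx}=\frac{(1+\Gamma)^2}{4\Gamma}=\Big(\frac{1+\beta^2}{1-\beta^2}\Big)^2 .$$

For linear prediction over a ball in dimension at least $k+3$, the results are as follows. The terms are defined in Sec. 2.

| Choice of $k$-step loss | Guarantee for | Best factor | $k=1$, $H\to\infty$ |
|---|---|---|---|
| any fixed loss | all stable no-regret learners | exactly $\Gamma$ | $4H^2$ |
| any fixed, convex, consistent loss | the best slow no-regret learner | exactly $\Gamma_{\rm cvx}$ | $H^2$ |
| linearized TD, which is not fixed | all stable no-regret learners | at most $1/(1-\beta^2)$ | at most $H/2$ |

Our main contribution is the lower bounds in the first two rows. In the original one-step setting they need only four features. The constant of Sun and Bagnell can be halved, and no choice of loss reduces it further. The third row is the familiar TD constant, included for comparison.

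The closest earlier results concern either particular losses or all estimators. Scherrer (2010) compares the errors of the BE minimizer and the TD fixed point through oblique projections. Fujimoto et al. (2022) give predictors with equal Bellman error and very different value error, along with tight inequalities between the two. Our predictors agree on *every* local statistic of predictions and rewards. Mou et al. (2020) and Amortila et al. (2023) bound the approximation factor of arbitrary estimators from below. On-policy bounds of that kind also apply to TD, so they cannot exceed order $H$. Finally, the TD update is in general not a gradient (Barnard, 1993), but this leaves open whether some other update is a gradient and is equally accurate. For fixed, convex, consistent losses, our second bound rules this out.

## 2 PRELIMINARIES

### 2.1 PROBLEM SETTING

Fix $\gamma\in(0,1)$ and an integer $k\ge1$. The data are observations $\mathbf x_t\in\mathbb R^N$ and rewards $r_t$, with $\|\mathbf x_t\|_2\le1$ and $|r_t|\le1$. The return is $v_t=\sum_{j\ge0}\gamma^jr_{t+j}$. A learner plays weights $\mathbf w_t$ from a compact set $\mathcal W\subset\mathbb R^N$. Its signed error is $e_t=\mathbf w_t^\top\mathbf x_t-v_t$, and that of a comparator $\mathbf w^*\in\mathcal W$ is $e_t^*=\mathbf w^{*\top}\mathbf x_t-v_t$.

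The learner *has factor $C$* on a sequence if, for every comparator,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(e_t^2-Ce_t^{*2}\big)\le0. \tag{1}$$

It *violates $C$* if the corresponding lower limit is positive for some comparator. In lower bounds we may assume $C\ge1$.

Let $\mathbf u_1,\dots,\mathbf u_N$ be the standard basis. The *experts class* is $\mathcal W=\{\mathbf u_1,\dots,\mathbf u_N\}$.

### 2.2 FIXED LOSSES AND NO-REGRET LEARNING

The *window* at time $t$ is $z_t=(\mathbf x_t,r_t,\dots,r_{t+k-1},\mathbf x_{t+k})$.

**Definition (Fixed loss).** A fixed $k$-step loss is a bounded Borel function $\ell(\mathbf w,z)$ of a weight in $\mathcal W$ and a window, continuous in $\mathbf w$.

The loss may be designed for the given $\gamma$ and $\mathcal W$. It may not depend on $t$ or on the learner's own iterates. With $R_t=\sum_{j<k}\gamma^jr_{t+j}=v_t-\beta v_{t+k}$, the $k$-step BE is the fixed loss

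$$\ell_{\rm BE}(\mathbf w,z_t)=(\mathbf w^\top\mathbf x_t-R_t-\beta\,\mathbf w^\top\mathbf x_{t+k})^2 .$$

A learner is *no-regret* if $\limsup_T\frac1T\sum_{t<T}[\ell(\mathbf w_t,z_t)-\ell(\mathbf w^*,z_t)]\le0$ for every comparator.

We call $\ell$ *consistent* if, on every periodic sequence that some weight predicts without error, every minimizer of the loss summed over a period also predicts without error. BE is consistent. An inconsistent loss supports no guarantee of the form (1), since a learner could play a wrong minimizer forever.

### 2.3 ONLINE STABILITY

Let $\epsilon_t=(\mathbf w_t-\mathbf w_{t+k})^\top\mathbf x_{t+k}$. A learner is *stable* if $\frac1T\sum_{t<T}\epsilon_t^2\to0$. For $k=1$ this is the condition of Sun and Bagnell (2015).

A learner is *slow* if $\frac1T\sum_{t<T}\|\mathbf w_{t+1}-\mathbf w_t\|\to0$. This is their Eq. 17. It implies stability, and it holds for gradient methods with bounded gradients and vanishing step sizes.

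## 3 LOWER BOUNDS FOR LONG-TERM REWARD PREDICTION

We first build two predictors that cannot be told apart from their local predictions and rewards. We then choose features that do not help to tell them apart. Last, we append data that remove the other members of $\mathcal W$ from competition.

### 3.1 TWIN PREDICTORS

In this subsection sequences are indexed by $\mathbb Z$ and $\|\cdot\|$ is the $\ell^2$ norm. An *episode* is a pair $(r,a)$ of finitely supported real sequences, the rewards and the predictions. Put

$$(Vr)_t=\sum_{j\ge0}\gamma^jr_{t+j},\qquad \operatorname{err}(r,a)=\|a-Vr\|^2 .$$

The *pattern* at time $t$ is $(a_t,\dots,a_{t+k};\,r_t,\dots,r_{t+k-1})$. Two episodes, or two finite families of episodes, *have the same patterns* if each nonzero pattern occurs equally often in both. We call $(r,a,c)$ *twins* if $(r,a)$ and $(r,c)$ have the same patterns and $Vr$ is finitely supported.

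The difficulty is that twins must share their rewards. The next lemma exchanges the futures of two reward sequences without changing any pattern count, at arbitrarily small cost in error.

**Lemma 3.1** *Let $p,q$ be finitely supported, with $p_t=0$ for $t>0$ and $q_t=0$ for $t<k$. For every $\eta>0$ there are finite families of episodes $\mathcal A$ and $\mathcal C$ with the same patterns, each of total error at most $\eta$, whose multisets of reward sequences are*

$$\{p+q,\,-p-q\}\uplus\mathcal K\quad\text{and}\quad\{p-q,\,-p+q\}\uplus\mathcal K$$

*respectively, for a common multiset $\mathcal K$.*

**Proof** Fix a positive integer $L$. For $\sigma=\pm1$ and $\theta,\mu\in[-1,1]$, let $F(\sigma,\theta,\mu)$ be the episode with rewards $\sigma p+\theta q$ and predictions

$$a_t=\begin{cases}0,&t<-L,\\ \sigma(Vp)_t+\mu(Vq)_t,&-L\le t\le k,\\ \theta(Vq)_t,&t>k.\end{cases}$$

A pattern at $t\le0$ reads predictions up to time $k$ and rewards up to time $k-1$, so it does not depend on $\theta$. A pattern at $t\ge1$ does not depend on $\sigma$, because $p$ and $Vp$ vanish at positive times. Hence the pair $F(+,\theta,\mu),F(-,\theta',\mu)$ has the same patterns as the pair $F(+,\theta',\mu),F(-,\theta,\mu)$.

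Let $\theta_j=-1+2j/m$ and take

$$\begin{aligned}\mathcal A&=\{F(+,\theta_{j+1},\theta_j),\ F(-,\theta_j,\theta_j):0\le j<m\},\\ \mathcal C&=\{F(+,\theta_j,\theta_j),\ F(-,\theta_{j+1},\theta_j):0\le j<m\}.\end{aligned}$$

These families have the same patterns. Their rewards are as claimed, with $\mathcal K=\{\pm p+\theta_jq:0<j<m\}$.

The error of $F(\sigma,\theta,\mu)$ is at most $(\theta-\mu)^2\|Vq\|^2+\tau_L$, where $\tau_L=\sum_{t<-L}(|(Vp)_t|+|(Vq)_t|)^2\to0$. Each family therefore has total error at most $4\|Vq\|^2/m+2m\tau_L$. Choose $m$ large, and then $L$ large. ∎

**Theorem 3.2** *For every $1\le C<\Gamma$ there are twins $(r,a,c)$ with $\operatorname{err}(r,c)>C\operatorname{err}(r,a)>0$.*

**Proof** For $0\le i<n$, let $r^i$ have reward $(-1)^{\min(i,j)}$ at time $jk$ for $0\le j<n$, and zero elsewhere. Thus $r^0$ has constant signs and $r^{n-1}$ has alternating signs. The returns of unit rewards at times $jk$ and $j'k$ have inner product $\beta^{|j-j'|}/(1-\gamma^2)$. As $n\to\infty$,

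$$\frac{1-\gamma^2}{n}\|Vr^0\|^2\to\frac{1+\beta}{1-\beta},\qquad \frac{1-\gamma^2}{n}\|Vr^{n-1}\|^2\to\frac{1-\beta}{1+\beta}.$$

Fix $n$ with $\|Vr^0\|^2>C\|Vr^{n-1}\|^2$.

For $1\le i<n$ we have $r^{i-1}=p+q$ and $r^i=p-q$, where $p$ is supported at times at most $(i-1)k$ and $q$ at times at least $ik$. After a translation, Lemma 3.1 gives families $\mathcal A_i$ and $\mathcal C_i$ with rewards $\{\pm r^{i-1}\}\uplus\mathcal K_i$ and $\{\pm r^i\}\uplus\mathcal K_i$. Set

$$\mathcal A=\{(\pm r^{n-1},0)\}\uplus\biguplus_i\mathcal A_i,\qquad \mathcal C=\{(\pm r^0,0)\}\uplus\biguplus_i\mathcal C_i .$$

These families have three properties.

1. *The same rewards.* Each consists of $\pm r^0,\dots,\pm r^{n-1}$ and all the $\mathcal K_i$.
2. *The same patterns.* A pattern contains at most one nonzero reward of $r^i$, so the pattern counts of the pair $(\pm r^i,0)$ do not depend on $i$.
3. *An error ratio above $C$.* The total errors tend to $2\|Vr^{n-1}\|^2$ and $2\|Vr^0\|^2$ as $\eta\to0$.

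Match each episode of $\mathcal A$ with one of $\mathcal C$ that has the same rewards. Translate the matched pairs far apart and add them, obtaining sequences $r,a,c$. For large separations the pattern counts add exactly. The errors converge to the totals above, because distant translates of $\ell^2$ sequences are asymptotically orthogonal.

It remains to make $Vr$ finitely supported. At a time $s$ far to the left of all supports, insert the reward $-\gamma(Vr)_{s+1}$. This sets the returns at times up to $s$ to zero and leaves later returns unchanged. It adds the same patterns to both episodes, and its effect on the errors vanishes as $s\to-\infty$. ∎

Twins have the same sum of squared $k$-step residuals. This sum lies between $(1-\beta)^2$ and $(1+\beta)^2$ times the error, so $\Gamma$ cannot be increased in Theorem 3.2.

For convex losses we need twins that are both poor, while the line through them contains a good predictor.

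**Lemma 3.3** *For every $1\le C<\Gamma_{\rm cvx}$ there are twins $(r',a',c')$ and $s^*>1$ such that $G(s)=\operatorname{err}(r',c'+s(a'-c'))$ satisfies $G(s)>C\,G(s^*)$ for all $s\le1$.*

**Proof** By Theorem 3.2 and scaling, take twins with $\operatorname{err}(r,a)=1$ and $\operatorname{err}(r,c)=M>1$, where $(1+M)^2/(4M)>C$. Let $v=Vr$. For $\lambda\in(0,1)$ put $\lambda_j=\lambda^j$ for $0\le j<m$, and $\lambda_m=0$. Let $r'$ consist of $2m$ well separated copies of $r$, with the following predictions for $0\le j<m$:

| | copy $j$ | copy $m+j$ |
|---|---|---|
| $a'$ | $v+\lambda_j(a-v)$ | $v+\lambda_{j+1}(c-v)$ |
| $c'$ | $v+\lambda_{j+1}(a-v)$ | $v+\lambda_j(c-v)$ |

The two rows use the same pieces, except that one uses $a$ where the other uses $c$. So $(r',a',c')$ are twins.

For fixed $s$ and $h=s(1-\lambda)$, summing geometric series gives

$$\lim_{m\to\infty}(1-\lambda^2)\,G(s)=(\lambda+h)^2+M(1-h)^2. \tag{2}$$

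Let $s^*=\frac{M-1}{(M+1)(1-\lambda)}$. As $\lambda\to1$, the right side of (2) tends to $1+M$ at $s=1$ and to $4M/(1+M)$ at $s=s^*$. Taking $\lambda$ near 1 and then $m$ large gives $s^*>1$ and $G(1)>C\,G(s^*)\ge G(s^*)$. Since $G$ is convex, $G(s)\ge G(1)$ for $s\le1$. ∎

### 3.2 HIDING THE TWINS

A *block* is a finite list $(\mathbf x_t,r_t)_{0\le t<n}$ whose first $k$ entries are $(\mathbf 0,0)$ and which satisfies $\sum_t\gamma^tr_t=0$. In any infinite concatenation of blocks, the return is zero at the start of each block. The returns inside a block, and the windows starting in it, therefore do not depend on the other blocks.

For a block $B$, let $L_B(\mathbf w)$ be the total loss on these windows and $E_B(\mathbf w)$ the total squared prediction error. Both are additive under concatenation. We write $B+B'$ for concatenation and $mB$ for $m$ copies.

**Lemma 3.4** *Let $(r,a,c)$ be twins, scaled so that $\|a\|^2+\|c\|^2<1$ and all $|r_t|\le1$. Suppose that either*

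*(i) $N\ge k+3$ and $\mathcal W$ contains the ball of radius $\rho\in(0,1]$ about the origin, or*

*(ii) $\mathcal W$ is the experts class, $\rho=1$, and $N$ exceeds a bound depending only on the twins.*

*Then for every fixed $k$-step loss there are a block $B$ and distinct $\mathbf w_a,\mathbf w_c\in\mathcal W$ of norm $\rho$ such that $L_B(\mathbf w_c)\le L_B(\mathbf w_a)$ and, for all real $s$,*

$$E_B\big(\mathbf w_c+s(\mathbf w_a-\mathbf w_c)\big)=\rho^2\operatorname{err}\big(r,c+s(a-c)\big). \tag{3}$$

**Proof** Translate and choose $n$ so that $r,a,c,Vr$ are supported in $\{2k,\dots,n-k-1\}$. Let $J=\{k,\dots,n-1\}$. We build a block $B_0$ of length $n$ with rewards $\rho r_t$, with $\mathbf x_t=\mathbf 0$ for $t<k$, and with

$$\mathbf x_t=(a_t,c_t,\mathbf y_t)\qquad(t\in J).$$

Call a window *inner* if its $k+1$ times lie in $J$. All nonzero patterns of either twin occur at inner windows. We choose the $\mathbf y_t$ and a compact group $\mathcal G$ of orthogonal matrices as follows.

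*Case (i).* Let $\mathcal G$ be the full orthogonal group. The matrix $P=I-aa^\top-cc^\top$, indexed by $J$, is positive definite. Choose $\mathbf y_t\in\mathbb R^{k+1}\subseteq\mathbb R^{N-2}$ successively so that $\mathbf y_s^\top\mathbf y_t=P_{st}$ whenever $|s-t|\le k$. To do this, realize the submatrix on $\{t-k,\dots,t\}\cap J$ as a Gram matrix in $\mathbb R^{k+1}$. An orthogonal map carries its earlier vectors onto those already chosen, and we let $\mathbf y_t$ be the image of the last one. The observations in every inner window are now orthonormal.

*Case (ii).* Let $\mathcal G$ be the group of coordinate permutations, and let $N\ge2|J|$. Let the first $2|J|$ coordinates run through all cyclic shifts of $a|_J$ and of $c|_J$, with the unshifted sequences first. Set the other coordinates to zero. Then $\|\mathbf x_t\|<1$. Viewed as an $N\times(k+1)$ matrix of observations, every inner window has the same multiset of rows.

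Let $\mathcal G$ act on weights and observations, leaving rewards alone. For an inner window $z_t$ and $\mathbf w\in\{\rho\mathbf u_1,\rho\mathbf u_2\}$, the orbit of $(\mathbf w,z_t)$ is determined by the rewards and the predictions of $\mathbf w$ in that window. In case (i), these determine the Gram matrix of $(\mathbf w,\mathbf x_t,\dots,\mathbf x_{t+k})$. In case (ii), they determine the selected row.

Average the loss over the Haar probability measure of $\mathcal G$:

$$\bar\ell(\mathbf w,z)=\int_{\mathcal G}\ell(O\mathbf w,Oz)\,dO .$$

This function is constant on orbits. By the twin property, $\rho\mathbf u_1$ and $\rho\mathbf u_2$ have equal total $\bar\ell$ on the inner windows. In every other window the first two coordinates vanish. Swapping them fixes the window, so the two values of $\bar\ell$ agree there too. Hence

$$\int_{\mathcal G}\big[L_{OB_0}(\rho O\mathbf u_2)-L_{OB_0}(\rho O\mathbf u_1)\big]\,dO=0 .$$

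Pick $O$ at which the integrand is nonpositive. Take $B=OB_0$, $\mathbf w_a=\rho O\mathbf u_1$ and $\mathbf w_c=\rho O\mathbf u_2$. Eq. 3 holds because $O$ preserves inner products. ∎

### 3.3 RESTRICTING THE COMPETITION

For $\mathbf w^\circ\in\mathcal W$ and a subspace $U$, define a *test block* $Q(\mathbf w^\circ,U)$. Its observations are $k+1$ zero vectors, followed by an orthonormal basis of $U$ scaled by a small $\alpha>0$. Its rewards are $r_t=\mathbf w^{\circ\top}(\mathbf x_t-\gamma\mathbf x_{t+1})$, where the observation after the last is zero. The returns telescope to $\mathbf w^{\circ\top}\mathbf x_t$. So this is a block, and its error is $\alpha^2\|\Pi_U(\mathbf w-\mathbf w^\circ)\|^2$, where $\Pi_U$ is orthogonal projection.

Write $Q(\mathbf w^\circ)$ when $U=\mathbb R^N$. A consistent loss has $\mathbf w^\circ$ as its unique minimizer on this block.

**Lemma 3.5** *Let $\ell$ be consistent, $B$ a block and $\Lambda$ a line. Suppose that $\mathbf w^\circ$ minimizes $L_B$ on $\Lambda\cap\mathcal W$, and that $E_B(\mathbf w^\circ)>CE_B(\mathbf w^*)$ for some $\mathbf w^*\in\Lambda\cap\mathcal W$. Then there is a periodic sequence on which every slow no-regret learner violates $C$.*

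**Proof** Let $B_1=mB+Q(\mathbf w^\circ)$, with $m$ so large that $E_{B_1}(\mathbf w^\circ)>CE_{B_1}(\mathbf w^*)$. Now $\mathbf w^\circ$ is the unique minimizer of $L_{B_1}$ on $\Lambda\cap\mathcal W$.

Let $Q=Q(\mathbf w^\circ,U)$, where $U$ is the orthogonal complement of the direction of $\Lambda$. Its error vanishes exactly on $\Lambda$. We claim that

$$\arg\min_{\mathcal W}L_Q=\Lambda\cap\mathcal W. \tag{4}$$

Consistency gives the inclusion $\subseteq$. Conversely, any $\mathbf w'\in\Lambda\cap\mathcal W$ is the only exact predictor for $nQ+Q(\mathbf w')$. It therefore minimizes $nL_Q+L_{Q(\mathbf w')}$ for all $n$. Dividing by $n$ and letting $n\to\infty$ proves (4).

Let $\hat{\mathbf w}_n$ be any minimizer of $nL_Q+L_{B_1}$ over $\mathcal W$. Comparison with $\mathbf w^\circ$ gives

$$n\big(L_Q(\hat{\mathbf w}_n)-\min L_Q\big)+L_{B_1}(\hat{\mathbf w}_n)\le L_{B_1}(\mathbf w^\circ).$$

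Every limit point thus lies in $\Lambda\cap\mathcal W$ and minimizes $L_{B_1}$ there. Hence $\hat{\mathbf w}_n\to\mathbf w^\circ$, however the minimizers are chosen. Since $E_Q\ge0$ and $E_Q(\mathbf w^*)=0$, we can fix $n$ so that, for $B_2=nQ+B_1$, the function

$$g(\mathbf w)=E_{B_2}(\mathbf w)-CE_{B_2}(\mathbf w^*)$$

is positive at every minimizer of $L_{B_2}$. Put $\Delta=L_{B_2}-\min L_{B_2}$. By compactness there are $\delta,K>0$ with $g\ge\delta-K\Delta$ on $\mathcal W$.

Repeat $B_2$ forever. Only finitely many losses and errors occur, and each is uniformly continuous in $\mathbf w$. For a slow learner, freezing the weight at the start of each period therefore changes the average loss and the average error by $o(1)$. No-regret forces the average of $\Delta$ over the frozen weights to zero. The average of $g$ then has lower limit at least $\delta$. ∎

### 3.4 MAIN THEOREMS

The first theorem bounds the constant in any reduction of the kind given by Sun and Bagnell. It needs no convexity.

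**Theorem 3.6** *Let $N\ge k+3$, and let $\mathcal W$ be compact with the origin in its interior. For every fixed $k$-step loss and every $C<\Gamma$, there are a data sequence and a slow no-regret sequence of weights that violates $C$.*

**Proof** If the loss is inconsistent, a constant wrong minimizer suffices. Otherwise, Theorem 3.2 and Lemma 3.4 give $B,\mathbf w_a,\mathbf w_c$ with $L_B(\mathbf w_c)\le L_B(\mathbf w_a)$ and $E_B(\mathbf w_c)>CE_B(\mathbf w_a)$. For large $m$, the block $B_1=mB+Q(\mathbf w_c)$ satisfies

$$L_{B_1}(\mathbf w_c)<L_{B_1}(\mathbf w_a),\qquad E_{B_1}(\mathbf w_c)>CE_{B_1}(\mathbf w_a). \tag{5}$$

Let $Q=Q(\mathbf w_a)$. The compact set $\{\mathbf w\in\mathcal W:L_{B_1}(\mathbf w)\le L_{B_1}(\mathbf w_c)\}$ excludes $\mathbf w_a$, so $L_Q-L_Q(\mathbf w_a)$ is bounded away from zero on it. For large $n$ it follows that

$$L_{B_1}(\mathbf w_c)+nL_Q(\mathbf w_a)\le L_{B_1}(\mathbf w)+nL_Q(\mathbf w)\qquad\text{for all }\mathbf w\in\mathcal W. \tag{6}$$

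In phase $j=1,2,\dots$, present $jB_1$ and play $\mathbf w_c$, then present $jnQ$ and play $\mathbf w_a$. By (6), each complete phase has nonpositive regret. Up to time $T$ there are $O(\sqrt T)$ phases, each of length $O(\sqrt T)$. Both regret and total movement are therefore at most $O(\sqrt T)$. On the blocks $Q$, the learner and the comparator $\mathbf w_a$ have zero error, so (5) shows that $C$ is violated. ∎

These weights can come from an algorithm that is stable and no-regret on all inputs, whenever such an algorithm exists. One follows the script until the data depart from it, and then starts that algorithm.

The second theorem applies to *every* slow no-regret learner, including one designed together with the loss.

**Theorem 3.7** *Let $\ell$ be a consistent fixed $k$-step loss. In each of the following cases there is a periodic sequence on which every slow no-regret learner violates $C$.*

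*(a) $C<\Gamma_{\rm cvx}$, $N\ge k+3$, $\mathcal W$ is compact and convex with the origin in its interior, and $\ell$ is convex in $\mathbf w$.*

*(b) $C<\Gamma$, and $\mathcal W$ is the experts class with $N\ge N_0(\gamma,k,C)$.*

**Proof** (a) Apply Lemma 3.4 to the rescaled twins of Lemma 3.3, with $\rho$ so small that $\mathcal W$ contains the ball of radius $2s^*\rho$. Let $\Lambda$ be the line $\mathbf w(s)=\mathbf w_c+s(\mathbf w_a-\mathbf w_c)$. Then $\mathbf w(s^*)\in\mathcal W$.

The convex function $\phi(s)=L_B(\mathbf w(s))$ has $\phi(0)\le\phi(1)$, so $\phi(s)\ge\phi(1)$ for all feasible $s\ge1$. It therefore has a minimizer $s^\circ\le1$. By (3) and Lemma 3.3, $E_B(\mathbf w(s^\circ))>CE_B(\mathbf w(s^*))$. Apply Lemma 3.5.

(b) Apply Lemma 3.4 to the rescaled twins of Theorem 3.2. The line through $\mathbf w_a$ and $\mathbf w_c$ contains no other expert. Apply Lemma 3.5 with $\mathbf w^\circ=\mathbf w_c$ and $\mathbf w^*=\mathbf w_a$. ∎

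Consistency cannot be dropped here, since every algorithm has no regret on the zero loss. The hard sequences are deterministic cycles, so the double sampling problem of residual methods plays no part.

## 4 ALGORITHMS

We now match the lower bounds and compare them with TD. For bounded sequences write $\langle y,y'\rangle_T=\frac1T\sum_{t<T}y_ty'_t$, with associated seminorm $\|\cdot\|_T$. Let $(Sy)_t=y_{t+k}$ and $(S^{-1}y)_t=y_{t-k}$, taking entries at negative times to be zero. Up to $o(1)$ terms, these shifts preserve $\|\cdot\|_T$ and are adjoint.

Let $b_t=\mathbf w_t^\top(\mathbf x_t-\beta\mathbf x_{t+k})-R_t$ be the signed residual, and define $b_t^*$ likewise. Then

$$b=e-\beta Se-\beta\epsilon,\qquad b^*=e^*-\beta Se^*. \tag{7}$$

The following lemma is the usual completion of a square from worst-case analyses of gradient methods.

**Lemma 4.1** *Let $0\le\omega<1$. If a bounded sequence $d$ satisfies $\|d-e\|_T\le\omega\|e\|_T+o(1)$ and $\langle d,e-e^*\rangle_T\le o(1)$, then $(1-\omega^2)\|e\|_T^2\le\|e^*\|_T^2+o(1)$.*

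**Proof** Up to $o(1)$ terms,

$$(1-\omega^2)\|e\|_T^2\le\|e\|_T^2-\|d-e\|_T^2=2\langle d,e\rangle_T-\|d\|_T^2\le2\langle d,e^*\rangle_T-\|d\|_T^2\le\|e^*\|_T^2 .\qquad ∎$$

### 4.1 BELLMAN RESIDUAL METHODS

For convex $\mathcal W$, projected $k$-step RG is

$$\mathbf w_{t+1}=\Pi_{\mathcal W}\Big(\mathbf w_t-\frac{\mathbf g_{t-k+1}}{\sqrt{t+1}}\Big),\qquad \mathbf g_t=b_t(\mathbf x_t-\beta\mathbf x_{t+k}),$$

with $\mathbf g_t=\mathbf 0$ for $t<0$. The delay ensures that only completed windows are used.

**Theorem 4.2** *On every sequence, every stable learner with no regret on $\ell_{\rm BE}$ has factor $\Gamma$. If $\mathcal W$ is convex, projected RG is slow, has no regret on $\ell_{\rm BE}$, and has factor $\Gamma_{\rm cvx}$.*

**Proof** The first claim is the argument of Sun and Bagnell (2015), with the triangle inequality in place of Young's inequality. By (7),

$$(1-\beta)\|e\|_T\le\|b\|_T+o(1)\le\|b^*\|_T+o(1)\le(1+\beta)\|e^*\|_T+o(1).$$

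RG moves by $O(t^{-1/2})$ at step $t$, so it is slow. Projected gradient descent with these step sizes has regret $O(\sqrt T)$ on uniformly bounded linear losses over a compact convex set (Zinkevich, 2003). Thus $\sum_{t<T}\mathbf g_{t-k+1}^\top(\mathbf w_t-\mathbf w^*)\le O(\sqrt T)$. Removing the delay costs another $O(\sqrt T)$, so

$$\langle b,b-b^*\rangle_T\le o(1). \tag{8}$$

This implies no-regret, since $b_t^2-b_t^{*2}\le2b_t(b_t-b_t^*)$. Substituting (7) in (8) and moving the shift to the first argument gives $\langle d,e-e^*\rangle_T\le o(1)$ for

$$d=e-\frac{\beta}{1+\beta^2}\big(Se+S^{-1}e\big).$$

Apply Lemma 4.1 with $\omega=2\beta/(1+\beta^2)$, for which $1/(1-\omega^2)=\Gamma_{\rm cvx}$. ∎

### 4.2 TEMPORAL DIFFERENCE METHODS

The squared TD loss and its linearization are

$$\tilde l_t(\mathbf w)=(\mathbf w^\top\mathbf x_t-R_t-\beta\,\mathbf w_t^\top\mathbf x_{t+k})^2,\qquad \hat l_t(\mathbf w)=b_t\,\mathbf w^\top\mathbf x_t .$$

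Both depend on $\mathbf w_t$, so neither is a fixed loss. Gradient descent on either one is TD, but their reductions behave differently. For $k=1$, part (b) below settles the conjecture in Sec. 7 of Sun and Bagnell (2015).

**Theorem 4.3** *(a) Every stable learner with no regret on $\hat l_t$ has factor $1/(1-\beta^2)$.*

*(b) If $\beta<1/2$, every stable learner with no regret on $\tilde l_t$ has factor $(1-2\beta)^{-2}$, and no smaller constant holds for all classes. If $\beta\ge1/2$, no finite constant holds, even for $\mathcal W=[-1,1]$.*

**Proof** (a) No-regret says $\langle b,e-e^*\rangle_T\le o(1)$. Use (7) and Lemma 4.1 with $d=b$ and $\omega=\beta$.

(b) No-regret and stability give $\|e-\beta Se\|_T\le\|e^*-\beta Se\|_T+o(1)$. Hence $(1-2\beta)\|e\|_T\le\|e^*\|_T+o(1)$.

For the lower bounds take $N=1$, $x_t=1$ and $r_t=0$. If $\beta<1/2$, let $\mathcal W=\{1,2\beta-1\}$ and always play $1$. Both weights are at distance $1-\beta$ from the target $\beta$. The regret is zero and the error ratio is $(1-2\beta)^{-2}$.

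If $\beta\ge1/2$, let $\mathcal W=[-1,1]$ and play $w_t=(-1)^{\lfloor\sqrt t\rfloor}$. This sequence is slow and its average tends to zero. Its loss is $(1-\beta)^2$ per step. A comparator $w$ has limiting average loss $w^2+\beta^2\ge(1-\beta)^2$. So the learner has no regret and squared error 1, although $w=0$ is exact. ∎

The upper bounds of Theorem 4.3 and the first claim of Theorem 4.2 use only boundedness of the predictions. They hold for nonlinear classes as well.

## 5 CONCLUSION

For linear prediction over a ball with at least $k+3$ features, the $k$-step Bellman residual gives the best reduction to stable no-regret learning among all fixed $k$-step losses. Among convex consistent losses paired with slow no-regret algorithms, RG is exactly optimal. In both settings, a factor bounded independently of $H$ requires windows of length $\Omega(H)$, and matching one-step TD requires length $\Omega(\sqrt H)$. A loss that uses the learner's current predictor can achieve order $H$ from a single transition.

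## 6 DISCUSSION

Some condition on the dimension is needed in Theorem 3.7(a). For $N=1$, consider the convex fixed loss

$$\tfrac14w^2\big(x_t^2+x_{t+k}^2-2\beta x_tx_{t+k}\big)-wx_tR_t,$$

a version of the Dirichlet form used by Ollivier (2018). Its derivative summed over a period is $\sum_tb_tx_t$, so its minimizers have factor $1/(1-\beta^2)$ by Lemma 4.1. We leave open the dimensions $2\le N\le k+2$, and whether Theorem 3.7(a) holds for nonconvex losses.

Our lower bounds concern asymptotic guarantees with no additive term, as in (1). The excess error in the examples is positive but may be small. The bounds do not cover objectives that are not sums over windows, such as the projected Bellman error, or methods with unbounded memory, such as eligibility traces.
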